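\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\T{\mathsf{T}}
\def\i{\mathrm{i}}
\def\eig{\operatorname{eig}}
\def\sgn{\operatorname{sgn}}
\def\diag{\operatorname{diag}}
\def\im{\operatorname{Im}}

\begin{document}

\title{A crystal in the eigenvalue spectrum of neural networks with arbitrary Hebbian length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hebbian learning across a window of consecutive patterns can produce a coupling matrix with eigenvalues of both signs. Here we ask how the individual eigenvalues are arranged where the spectrum crosses zero. We consider $N$ neurons, binary patterns, a memory load below one, and a fixed learning window whose Fourier symbol has zeros, all of them simple. Once the trivial zero modes are removed, the limiting density is positive and analytic at the origin. We prove that Wigner--Dyson statistics nevertheless fails there. Up to logarithmic factors, the $\sqrt N$ eigenvalues closest to zero form a crystal of doublets, whose positions are deterministic on the scale of the level spacing. The crystal melts at $|\lambda|\sim N^{-1/2}$. For $|\lambda|\le N^{-1/2+\delta}$ with a small $\delta>0$, we identify the local spectrum with Dyson Brownian motion started from an explicit lattice and run for a time proportional to $N\lambda^2$. In this range, the statistics is that of the Gaussian orthogonal ensemble if and only if $N\lambda^2\to\infty$.
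\end{abstract}

\maketitle

\section{Introduction}
An associative memory stores patterns in a matrix of synaptic couplings. If the patterns are presented in a fixed order, learning can also link each of them to its neighbors in the sequence~\cite{GTA}. Jiang \emph{et al.}~\cite{Jiang} let these links extend over an arbitrary Hebbian length $d$, and Zhou \emph{et al.}~\cite{Zhou} derived the limiting eigenvalue density and the maximal eigenvalue of the resulting matrix. They noted that negative eigenvalues appear as $d$ grows, and that a delta peak sits at zero when the memory load $\alpha$ is below one. The peak can then lie inside the continuous spectrum. We ask how the eigenvalues next to it, which we call soft, are arranged.

The expected answer is the local statistics of the Gaussian orthogonal ensemble (GOE), which governs the bulk of the spectrum for $d=0$~\cite{PY}. We show that this answer is wrong when $\alpha<1$ and the Fourier symbol of the learning window has zeros, all simple. The mechanism is that the disorder acts multiplicatively. It perturbs an eigenvalue near $\lambda$ by about $|\lambda|N^{-1/2}$, which is less than the level spacing $1/N$ as long as $|\lambda|\ll N^{-1/2}$. The soft eigenvalues therefore copy the Fourier spectrum of the stored cycle. Our main result, Theorem~\ref{th:main}, gives the local law of the spectrum for $|\lambda|\le N^{-1/2+\delta}$. This range contains the crystal, the whole of its melting, and the onset of GOE statistics.

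Several earlier works are close to ours. For positive covariance operators, the relative perturbation theory of Jirak and Wahl~\cite{JW} pins the $j$-th sample eigenvalue to its population value up to $j\log j\lesssim\sqrt{N/\log N}$ in typical examples, where $N$ is the sample size. The idea of measuring the noise relative to the unperturbed levels is taken from that theory. Their relative rank is of order $N$ in our problem, so their condition fails at every level, and their expansions do not describe the regime in which levels mix. A crossover from equally spaced levels to Wigner--Dyson statistics is known for complex Dyson Brownian motion~\cite{Joh} and for products of a diverging number of complex Gaussian matrices~\cite{ABK,LWW}, through determinantal formulas. Here it occurs for a single real matrix with binary disorder. For indefinite Wishart-type matrices, limiting densities are known~\cite{Jin,BP}, as are special limits at a \emph{singular} origin in complex ensembles~\cite{FIL,Liu}. We are not aware of an earlier result on their local statistics at a regular origin.

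We first derive an exact equation for the soft eigenvalues and analyze the random matrix that enters it. We then eliminate the distant Fourier modes, identify the limit process, and draw the consequences.

\section{Model}
Let $\xi$ be a $P\times N$ matrix of independent uniform signs $\xi_i^\mu$. The coupling matrix of Ref.~\cite{Zhou} is
\begin{equation}
J=\frac1N\,\xi^\T X\xi,\qquad
X_{\mu\mu'}=c\,\delta_{\mu\mu'}+\gamma\sum_{r=1}^d(\delta_{\mu,\mu'+r}+\delta_{\mu,\mu'-r}),
\end{equation}
with pattern indices taken modulo $P$. As in the spectral analysis of that paper, the diagonal of $J$ is kept. The eigenvalues of $X$ are the values at $x=0,1/P,\dots,(P-1)/P$ of the symbol
\begin{equation}
A(x)=c+2\gamma\sum_{r=1}^d\cos(2\pi rx)=c-\gamma+\gamma\,\frac{\sin((2d+1)\pi x)}{\sin(\pi x)} .
\end{equation}
We order them as $\Lambda_1\le\dots\le\Lambda_P$. All but at most two of them come in equal pairs, or doublets, because $A(x)=A(1-x)$. The real Fourier eigenvectors $u_j$ are orthonormal and satisfy $\|u_j\|_\infty\le\sqrt{2/P}$.

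Two assumptions are in force throughout.
\begin{itemize}
\item[(A1)] The parameters $c,\gamma,d$ are fixed, $A$ has at least one zero, and all its zeros are simple.
\item[(A2)] The load $\alpha=P/N$ stays in a compact subset of $(0,1)$.
\end{itemize}
Assumption (A1) holds for $d=1$ when $|c|<2|\gamma|$, and for every $d\ge1$ when $c=\gamma\ne0$. For any $c$ and $\gamma\neq0$, the symbol changes sign once $d$ is large. For a given $d$, multiple zeros occur at only finitely many values of $c/\gamma$. Constants $C$ depend only on the data in (A1) and (A2), and $N$ is always large.

Let $\nu$ be the law of $A(x)$ for uniform $x\in[0,1)$. By (A1), $\nu$ has an analytic density on some interval $(-3E_0,3E_0)$. We set
\begin{equation}
\varrho=\sum_{x\in[0,1):\,A(x)=0}\frac1{|A'(x)|},\qquad h=\mathrm{p.v.}\!\int_0^1\frac{dx}{A(x)},
\end{equation}
so that $\varrho$ is the density of $\nu$ at zero. Since $A$ has at most $2d$ monotone pieces,
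\begin{equation}\label{disc}
\big|\#\{j:\Lambda_j\in I\}-P\nu(I)\big|\le C\qquad\text{for every interval } I .
\end{equation}

Put $W=\xi\xi^\T/N$ and $M=N-P$. The spectrum of $J$ consists of $M$ trivial zeros and the eigenvalues $\lambda_1\le\dots\le\lambda_P$ of $W^{1/2}XW^{1/2}$. For a small constant $b>0$, let $\Omega$ be the event that the spectrum of $W$ lies in $[b,1/b]$. Then $\Prob(\Omega^c)\le Ce^{-N/C}$, for binary as well as Gaussian patterns~\cite{RV}. On $\Omega$, let $v_k\perp\ker\xi$ be an eigenvector of $J$ for $\lambda_k$. Its overlaps with the stored patterns form the profile $\psi_k=\xi v_k/\|\xi v_k\|$.

We write $\eig_k$ for eigenvalues in nondecreasing order. The letter $\Gamma$ denotes a finite or infinite GOE matrix, that is, a symmetric array of otherwise independent centered Gaussians with $\E\Gamma_{jk}^2=1+\delta_{jk}$.

\section{Eigen-spectrum near the origin}
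\subsection{Limiting density}
We first check that the limiting density has no anomaly at zero. For fixed $\alpha$, its Stieltjes transform $G_J$ solves~\cite{Zhou}
\begin{equation}
\frac1{G_J}-\lambda+\alpha\int_0^1\frac{A(x)\,dx}{1-G_JA(x)}=0 .
\end{equation}
With $w=1/G_J$ and $g(w)=\int\nu(da)/(w-a)$, this reads $\lambda=w[1-\alpha+\alpha wg(w)]$. The function $g$ continues analytically from the upper half-plane to a neighborhood of zero, with $g(0)=-h-\i\pi\varrho$. The trivial zeros give $|G_J(\i\eta)|\ge(1-\alpha)/\eta$, so $w(\i\eta)\to0$ as $\eta\downarrow0$. By the inverse function theorem, $w$ continues analytically to $\lambda=0$, and
\begin{equation}
G_J(\lambda)=\frac{1-\alpha}{\lambda}+\frac{\alpha g(w)}{1-\alpha+\alpha wg(w)} .
\end{equation}
Apart from the atom of mass $1-\alpha$, the limiting law therefore has an analytic density $\rho$ near zero, with
\begin{equation}
\rho(0)=\frac{\alpha\varrho}{1-\alpha}>0 .
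\end{equation}

\subsection{Exact eigenvalue equation}
Fix an even $f\in C_c^\infty(\mathbb R)$ with $f(s)=s^{-2}$ for $b\le s^2\le1/b$. Extending the $u_j$ by zeros, define
\begin{equation}
\mathcal L=\frac1{\sqrt N}\begin{pmatrix}0&\xi\\ \xi^\T&0\end{pmatrix},\qquad
Y_{jk}=\sqrt M\,\big[\delta_{jk}-(1-\alpha)\,u_j^\T f(\mathcal L)u_k\big].
\end{equation}
On $\Omega$, this says that $(1-\alpha)W^{-1}=I-Y/\sqrt M$ in the Fourier basis.

The matrix $X-\lambda_kW^{-1}$ is congruent to $W^{1/2}XW^{1/2}-\lambda_k$. By Sylvester's law of inertia its $k$-th eigenvalue is zero, and $\psi_k$ is a null vector. For a reference point $|E|\le E_0$, let $D$ be the diagonal matrix with entries $D_j=P(\Lambda_j-E)$. On $\Omega$ we obtain the identity
\begin{equation}\label{exact}
P\Big(\frac{\lambda_k}{1-\alpha}-E\Big)=\eig_k(D+\theta_kY),\qquad
\theta_k=\frac{P\lambda_k}{(1-\alpha)\sqrt M},
\end{equation}
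with eigenvector $\psi_k$ written in the Fourier basis. Ostrowski's theorem~\cite{HJ} gives $|\lambda_k|\le\|W\|\,|\Lambda_k|$, and hence
\begin{equation}\label{apriori}
|\theta_k|\le C\sqrt N\,|\Lambda_k| .
\end{equation}
Finally, Eq.~(\ref{disc}) gives the counting bound
\begin{equation}\label{count}
\#\{j:|D_j|\le r\}\le Cr\qquad(r\ge1).
\end{equation}

\section{Fluctuations of the inverse Gram matrix}
Rotated binary patterns are not independent Gaussians, so on the scale of one level spacing we need quantitative control of $Y$. Write $R=(\mathcal L-z)^{-1}$ and $\eta=|\im z|$. The Helffer--Sj\"ostrand formula~\cite{Davies} gives
\begin{equation}\label{HS}
f(\mathcal L)=\int R\;\omega(dz),
\end{equation}
where the complex measure $\omega$ has compact support and can be chosen so that $\int\eta^{-p}\,|\omega|(dz)<\infty$ for any fixed $p$. Thus a bound on $R$ that is polynomial in $1/\eta$ passes to $f(\mathcal L)$. For a pattern index $\mu$ and a neuron index $i$, we write $\mathcal E=e_\mu e_i^\T+e_ie_\mu^\T$.

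\subsection{Replacement method}
We use Lindeberg's replacement argument~\cite{Chat}. The flatness of the Fourier modes supplies the extra smallness that it needs.

\begin{lemma}\label{lem:rep}
Let $\mathcal K$ be a set of $q\le\sqrt N$ indices, and let $Y_{\mathcal K}$ and $\Gamma_{\mathcal K}$ be the corresponding blocks. If $F$ is a $C^4$ function of their entries whose partial derivatives of orders one to four are bounded by $B$, then
\begin{equation}
|\E F(Y_{\mathcal K})-\E F(\Gamma_{\mathcal K})|\le CBq^8N^{-1/2}.
\end{equation}
For $0<\epsilon\le1$, the blocks can be coupled so that all entries differ by at most $\epsilon$, except with probability $Cq^8\epsilon^{-4}N^{-1/2}$.
\end{lemma}

\begin{proof}
Replace the $NP$ signs one at a time by standard Gaussians. At each step, expand to third order around zero in the entry $\xi_i^\mu$ being replaced. The first three moments agree, so only the remainder contributes. It involves $\partial^4F$, where $\partial=\partial/\partial\xi_i^\mu$, at a matrix in which this entry is multiplied by some $\tau\in[0,1]$.

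For fixed $\tau$, the entries of that matrix are independent and symmetric. The law of $\mathcal L$ is then invariant under conjugation by a diagonal matrix of independent signs $\sigma_a$. Thus $|(Ru_j)_a|$ has the law of $|\sum_{a'}R_{aa'}\sigma_{a'}u_j(a')|$. By Khintchine's inequality, each of its moment norms is $O(N^{-1/2}/\eta)$. Moreover,
\begin{equation}
|\partial^p\,u_j^\T Ru_k|=p!\,N^{-p/2}\,|u_j^\T R(\mathcal ER)^pu_k|
\le p!\,N^{-p/2}\eta^{1-p}\,\|\mathcal ERu_j\|\,\|\mathcal ERu_k\| .
\end{equation}
By Eq.~(\ref{HS}), each moment norm of $\partial^pY_{jk}$ is $O(N^{-(p+1)/2})$ for $1\le p\le4$. The chain rule writes $\partial^4F$ as a sum of at most $Cq^8$ terms. Each is bounded by $B$ times a product of one or more such derivatives, of total order four. By H\"older's inequality, one replacement costs at most $CBq^8N^{-5/2}$, and all of them cost at most $CBq^8N^{-1/2}$.

For Gaussian patterns, the rows $u_j^\T\xi$ are independent standard Gaussian vectors. The inverse of the $\mathcal K$ block of $(NW)^{-1}$ is the Gram matrix of the rows in $\mathcal K$, after the other $P-q$ rows have been projected out. It has the law of $\sum_{a=1}^{M+q}g_ag_a^\T$, with independent standard Gaussian $g_a\in\mathbb R^q$. Write this matrix as $M+\sqrt M\,\tilde\Gamma$. On $\Omega$,
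\begin{equation}
Y_{\mathcal K}=\tilde\Gamma-M^{-1/2}\,\tilde\Gamma^2\,(I+\tilde\Gamma/\sqrt M)^{-1},
\end{equation}
and the last factor has norm at most $C$. We have $\E\|\tilde\Gamma\|^2\le Cq^2$, and $\|Y\|\le C\sqrt N$ always. It follows that $\E\|Y_{\mathcal K}-\tilde\Gamma\|\le Cq^2N^{-1/2}$.

Each $g_ag_a^\T-I$ has the mean and covariance of a GOE matrix. Replacing these summands by independent GOE matrices costs $CBq^6N^{-1/2}$ and turns $\tilde\Gamma$ into $\sqrt{1+q/M}\,\Gamma_{\mathcal K}+qM^{-1/2}I$. This is within $Cq^2N^{-1/2}$ of $\Gamma_{\mathcal K}$ in expected norm, which proves the first claim.

For the second claim, take a closed set and use the maximum norm on the entries. Convolve the indicator of its $\epsilon/2$-neighborhood with a product mollifier of radius $\epsilon/2$. The resulting $F$ has $B\le C\epsilon^{-4}$ and lies between the indicators of the set and of its $\epsilon$-neighborhood. Strassen's theorem~\cite{Strassen} then gives the coupling.
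\end{proof}

\subsection{Concentration method}
\begin{lemma}\label{lem:conc}
For every deterministic orthogonal projection $\Pi$ of rank $q$ and every $s\ge0$,
\begin{equation}
\Prob\big(\|\Pi Y\Pi\|>C(\sqrt q+s)\big)\le2e^{-s^2}.
\end{equation}
The same holds for $\Gamma$. Moreover, any product of at most four entries of $Y$ has the same mean as for $\Gamma$, up to an error $CN^{-1/3}$.
\end{lemma}

\begin{proof}
Let $u\in\mathbb R^P$ be a unit vector and $v=Ru$. Flipping $\xi_i^\mu$ adds $\pm2N^{-1/2}\mathcal E$ to $\mathcal L$. By the resolvent identity applied twice, it changes $u^\T Ru$ by at most
\begin{equation}
4N^{-1/2}|v_\mu||v_i|+4N^{-1}\eta^{-1}\big(|v_\mu|^2+|v_i|^2\big).
\end{equation}
Since $\|v\|\le1/\eta$, the squares of these changes sum over $(\mu,i)$ to at most $CN^{-1}(\eta^{-4}+\eta^{-6})$. By Eq.~(\ref{HS}) and Minkowski's inequality, the corresponding sum for the quadratic form of $Y$ at a unit vector is at most $C$, for every $\xi$. The logarithmic Sobolev inequality on the cube \cite[Theorem 5.3]{BLM} then bounds the probability of a deviation $s$ from the mean by $2e^{-s^2/C}$.

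Signed permutations of the patterns preserve their law, so $\E Y$ is a multiple of the identity. The multiple is $O(N^{-1/2})$, by Lemma~\ref{lem:rep} with a linear $F$. A union bound over a $1/4$-net of $9^q$ unit vectors proves the norm bound, and the same net argument applies to $\Gamma$.

For the last claim, cut off each factor smoothly at $\ln N$. The tail bound shows that this changes the means by less than $1/N$. Then apply Lemma~\ref{lem:rep} with $B=C\ln^3N$.
\end{proof}

\section{Elimination of the distant modes}
The perturbation in Eq.~(\ref{exact}) is not small in operator norm, even when it hardly moves the levels. We therefore measure it in a different norm.

\subsection{Weighted-norm method}
In this section $D$ is any finite diagonal matrix with nondecreasing entries. Let $\Pi_r$ project on the indices with $|D_j|\le r$, and let $V^{[r]}$ be the corresponding block of a symmetric matrix $V$. The eigenvalues of a block are labeled by the consecutive indices of that block. Define
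\begin{equation}
|V|_*=\sup_{r\ge1}r^{-1/2}\|V^{[r]}\| .
\end{equation}
If $D$ satisfies Eq.~(\ref{count}), then Lemma~\ref{lem:conc} and a union bound over $r=1,2,4,\dots$ give
\begin{equation}\label{star}
\Prob(|Y|_*>Cs)\le Ce^{-s^2},\qquad \Prob(|\Gamma|_*>Cs)\le Ce^{-s^2}\qquad(s\ge1).
\end{equation}

For $r\ge1$, let $T_r=\diag(\max(|D_j|,r))$. Split the indices into the shells $Q_0=\Pi_r$ and $Q_a=\Pi_{2^ar}-\Pi_{2^{a-1}r}$, $a\ge1$. The $(a,a')$ block of $T_r^{-1/2}VT_r^{-1/2}$ has norm at most $2|V|_*\,2^{-\min(a,a')/2}r^{-1/2}$. Summing over the nonempty shells gives
\begin{equation}\label{weighted}
\|T_r^{-1/2}VT_r^{-1/2}\|\le L\,|V|_*\,r^{-1/2}
\end{equation}
for any $L\ge C_1\ln(2+\|D\|)$, where $C_1$ is an absolute constant.

\begin{lemma}\label{lem:det}
Suppose that $|V|_*\le K$ and $|V'|_*\le K$.

(a) If $m\ge\max(1,L^2K^2,|D_k|)$, then
\begin{equation}
|\eig_k(D+V)-\eig_k(D+V')|\le CL\sqrt m\;|V-V'|_* .
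\end{equation}
Any unit eigenvector $\psi$ for $\eig_k(D+V)$ satisfies $\psi^\T|D|\psi\le|D_k|+CLK\sqrt m$.

(b) Put $y=\eig_k(D+V)$, and let $n\ge\max(1,|D_k|,4|y|,16L^2K^2)$. On the range of $\Pi_n$, define $\Sigma_{jj'}=\sum_{|D_l|>n}V_{jl}V_{lj'}/D_l$. Then $\|\Sigma\|\le L^2K^2$ and
\begin{equation}
\big|y-\eig_k(D^{[n]}+V^{[n]}-\Sigma)\big|\le2L^2K^2\Big(\frac{LK}{\sqrt n}+\frac{|y|}n\Big).
\end{equation}
\end{lemma}

\begin{proof}
(a) Let $(D+V)\psi=y\psi$ and $r=4m+|y|$. Multiplying by $(\sgn D)\psi$ and using Eq.~(\ref{weighted}), we get
\begin{equation}\label{vec}
\psi^\T|D|\psi\le|y|+LKr^{-1/2}\,\psi^\T T_r\psi .
\end{equation}
Since $LKr^{-1/2}\le1/2$ and $T_r\le r+|D|$, it follows that $\psi^\T T_r\psi\le4r$. Hence, for every symmetric $U$,
\begin{equation}\label{speed}
|\psi^\T U\psi|\le4L\,|U|_*\sqrt{4m+|y|}.
\end{equation}
Along a segment of matrices with direction $U$, the $k$-th eigenvalue is continuous and piecewise analytic, with derivative $\psi^\T U\psi$ for some unit eigenvector $\psi$. On the segment from $D$ to $D+V$, this gives $|y'|\le4\sqrt m\sqrt{4m+|y|}$, so that $4m+|y|\le18m$. This bound holds throughout the convex set $|V|_*\le K$. Integrating Eq.~(\ref{speed}) from $V$ to $V'$ proves the first claim. The case $V'=0$ and Eq.~(\ref{vec}) prove the second.

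(b) On the indices with $|D_l|>n$, the block of $D+V-y$ has the form $|D|^{1/2}(\sgn D+F)|D|^{1/2}$. By Eq.~(\ref{weighted}) with $r=n$, we have $\|F\|\le LK/\sqrt n+|y|/n\le1/2$. This block is therefore invertible and has the same inertia as the corresponding block of $D$. Inertia is additive over a block and its Schur complement, so the eigenvalue with label $k$ of
\begin{equation}
D^{[n]}+V^{[n]}-y-H^\T(\sgn D+F)^{-1}H,\qquad H=|D|^{-1/2}(I-\Pi_n)V\Pi_n,
\end{equation}
is zero. Equation~(\ref{weighted}) also gives $\|H\|\le LK$. Now $\Sigma=H^\T(\sgn D)H$ and $\|(\sgn D+F)^{-1}-\sgn D\|\le2\|F\|$, so Weyl's inequality completes the proof.
\end{proof}

\subsection{Truncation to a window}
The next lemma shows that the distant modes only translate the local spectrum. Its exponents are not optimized.

\begin{lemma}\label{lem:trunc}
Let $n$ be large, and let $D$ satisfy Eq.~(\ref{count}) and $\|D\|\le n^{41}$. Let either $Z=\Gamma$, or $Z=Y$ and $n\le N^{1/4}$. Put $h_n=\sum_{|D_l|>n}1/D_l$. With probability at least $1-Cn^{-1/4}$, simultaneously for all $|\theta|\le n^{1/100}$ and all $k$ with $|D_k|\le n^{1/40}$,
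\begin{equation}
\big|\eig_k(D+\theta Z)-\eig_k(D^{[n]}+\theta Z^{[n]})+\theta^2h_n\big|\le n^{-1/12},
\end{equation}
and both eigenvalues lie within $n^{1/42}$ of $D_k$.
\end{lemma}

\begin{proof}
For $j,j'$ in the window $|D_j|\le n$, set
\begin{equation}
\Delta_{jj'}=\sum_{|D_l|>n}\frac{Z_{jl}Z_{lj'}-\delta_{jj'}}{D_l}.
\end{equation}
By Eq.~(\ref{count}), the sums of $D_l^{-2}$ and of $|D_l|^{-1}$ over these $l$ are at most $C/n$ and $C\ln n$. For $Z=\Gamma$ the numerators are centered and uncorrelated, with variance at most two. For $Z=Y$ their second moments differ from the Gaussian ones by $O(N^{-1/3})$, by Lemma~\ref{lem:conc}. In both cases $\E\Delta_{jj'}^2\le C/n$.

Take $r=n^{1/4}$. Markov's inequality for the squared Hilbert--Schmidt norm and Eq.~(\ref{star}) show that, with probability at least $1-Cn^{-1/4}$,
\begin{equation}
\|\Delta^{[r]}\|\le n^{-1/8},\qquad|Z|_*\le\ln n .
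\end{equation}
This event does not depend on $\theta$ or $k$. On it, we apply Lemma~\ref{lem:det} with $V=\theta Z$, $K=2n^{1/100}\ln n$, $L=C\ln n$ and $m=n^{1/40}$.

Part (a) places both eigenvalues within $CLK\sqrt m\le n^{1/42}$ of $D_k$. Part (b) replaces $D+\theta Z$ by $D^{[n]}+\theta Z^{[n]}-\Sigma$ with an error $O(m^{3/2}n^{-1/2})$. Here $\Sigma=\theta^2h_nI+\theta^2\Delta$, and $\|\theta^2\Delta\|\le L^2K^2+\theta^2|h_n|\le2m$. Therefore
\begin{equation}
|\theta^2\Delta|_*\le\theta^2\|\Delta^{[r]}\|+r^{-1/2}\|\theta^2\Delta\|\le3n^{-1/10}.
\end{equation}
By part (a) for $D^{[n]}$, removing $\theta^2\Delta$ costs $O(n^{-7/80}\ln n)$. The total error is below $n^{-1/12}$.
\end{proof}

\section{Relationship between the soft eigenvalues and Dyson Brownian motion}
For each zero $x$ of $A$ and small $E$, let $x_E$ be the nearby solution of $A(x_E)=E$. Define the multiset
\begin{equation}
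\mathcal A_E=\biguplus_{x\in[0,1):\,A(x)=0}A'(x)\,(\mathbb Z-Px_E),
\end{equation}
which we call the lattice. The zeros $x$ and $1-x$ give the same arithmetic progression, so every point is doubled. Let $(a_k)_{k\in\mathbb Z}$ be a nondecreasing enumeration. For every bounded interval $I$,
\begin{equation}\label{latdisc}
\big|\#\{k:a_k\in I\}-\varrho|I|\big|\le C .
\end{equation}

Let $\chi_k^{[n]}(\theta)$ be the eigenvalues of $\diag(a_j)+\theta\Gamma$ restricted to $|a_j|\le n$. They have the law at time $\theta^2$ of Dyson Brownian motion~\cite{Dyson}, $d\chi_k=\sqrt2\,dB_k+\sum_{l\ne k}dt/(\chi_k-\chi_l)$, started from these $a_j$. Infinite versions of this process have been constructed before~\cite{Tsai}. We define the one we need as a limit, since we also need its rate.

\begin{lemma}\label{lem:lim}
As $n\to\infty$, $\chi_k^{[n]}(\theta)$ converges in probability to a limit $\chi_k(\theta)$. For large $n$ and $|\theta|\le n^{1/100}$, with probability at least $1-Cn^{-1/4}$,
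\begin{equation}
|\chi_k-\chi_k^{[n]}|\le Cn^{-1/12}\quad\text{and}\quad|\chi_k^{[n]}-a_k|\le n^{1/42}\qquad\text{whenever }|a_k|\le n^{1/40}.
\end{equation}
The constants are uniform in the offsets of the progressions. Moreover, $\operatorname{Var}\chi_k(\theta)\le2\theta^2$.
\end{lemma}

\begin{proof}
For $n\le n'\le2n$, apply Lemma~\ref{lem:trunc} to $D=\diag(a_j:|a_j|\le n')$. Summation by parts with Eq.~(\ref{latdisc}) gives $h_n=O(1/n)$, because $1/a$ is odd. Hence $|\chi_k^{[n']}-\chi_k^{[n]}|\le2n^{-1/12}$. The errors and the exceptional probabilities are summable along $n,2n,4n,\dots$, which proves the convergence and the displayed bounds.

Each $\chi_k^{[n]}$ is a $\sqrt2|\theta|$-Lipschitz function of independent standard Gaussians. The Gaussian Poincar\'e inequality bounds its variance by $2\theta^2$, and Fatou's lemma passes this bound to the limit.
\end{proof}

\begin{theorem}\label{th:main}
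Assume (A1) and (A2), and let $\delta=10^{-4}$. For a deterministic $\lambda$ with $|\lambda|\le N^{-1/2+\delta}$, put
\begin{equation}
E=\frac{\lambda}{1-\alpha},\qquad
\theta=\frac{\alpha\sqrt N\,\lambda}{(1-\alpha)^{3/2}},\qquad
y_k=\frac{P(\lambda_k-\lambda)}{1-\alpha}.
\end{equation}
For large $N$, there are an enumeration of $\mathcal A_E$ and a coupling of $\xi$ with $\Gamma$ such that, with probability at least $1-N^{-\delta}$,
\begin{equation}\label{main}
\big|y_k-\big(\chi_k(\theta)-h\theta^2\big)\big|\le N^{-\delta}
\end{equation}
for every $k$ for which $y_k$ or $\chi_k(\theta)-h\theta^2$ lies in $[-N^\delta,N^\delta]$.
\end{theorem}

\begin{proof}
Let $D_j=P(\Lambda_j-E)$. Choose $n\in[N^{1/40},N^{1/40}+1]$ such that $\pm n$ are at distance at least $1/C$ from $\mathcal A_E$. For integers $l$ with $|l-Px_E|\le Cn$, the mean value theorem gives
\begin{equation}
P[A(l/P)-E]=A'(x)(l-Px_E)+O(n|E|+n^2/P).
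\end{equation}
Thus $D$ and $\mathcal A_E$ have equally many points in $[-n,n]$, and we can choose the enumeration so that $|D_j-a_j|\le1/n$ there.

Next, $h_n=P^{-1}\sum_l\phi(\Lambda_l)$, where $\phi(a)=\mathbf 1_{\{|a-E|>n/P\}}/(a-E)$ has total variation $4P/n$. By Eq.~(\ref{disc}) and the analyticity of the density of $\nu$,
\begin{equation}\label{shift}
h_n=\int\phi\,d\nu+O(1/n)=h+O(|E|+n/P+1/n)=h+O(1/n).
\end{equation}

Apply Lemma~\ref{lem:rep} to the window, with $q\le Cn$ and $\epsilon=n^{-2}$. This gives a coupling with $\|Y^{[n]}-\Gamma^{[n]}\|\le C/n$, except with probability $Cn^{16}N^{-1/2}$. Extend it to $\xi$ and to the infinite matrix $\Gamma$ by their conditional laws. We work on the intersection of this event with $\Omega$, with $\{|Y|_*\le\ln n\}$, and with the events of Lemmas~\ref{lem:trunc} and~\ref{lem:lim}. Its complement has probability $O(N^{-1/160})$.

Let $|a_k|\le N^{6\delta}$, and note that $n^{1/42}\ll N^{6\delta}\ll n^{1/40}$. By Eq.~(\ref{apriori}), $|\theta_k|\le CN^\delta\le n^{1/100}$. Lemma~\ref{lem:trunc} is simultaneous in $\theta$, so it applies to the random value $\theta_k$. With Eq.~(\ref{exact}), it yields
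\begin{equation}
y_k=\eig_k(D^{[n]}+\theta_kY^{[n]})-\theta_k^2h_n+O(n^{-1/12}),\qquad|y_k-D_k|\le n^{1/42}.
\end{equation}
In particular, $|\theta_k-\theta|=|y_k|/\sqrt M\le N^{-1/3}$. By Weyl's inequality and Eq.~(\ref{shift}), we may replace $\theta_k$, $D_j$, $Y^{[n]}$ and $h_n$ by $\theta$, $a_j$, $\Gamma^{[n]}$ and $h$ at a cost $O(N^{2\delta}/n)$. Lemma~\ref{lem:lim} then gives Eq.~(\ref{main}) for these $k$, with error $O(N^{-1/480})$.

At the first and the last of these indices, both compared terms equal $-(1+o(1))N^{6\delta}$ and $(1+o(1))N^{6\delta}$, respectively. Both sequences are monotone in $k$, so no other index has a term in $[-N^\delta,N^\delta]$.
\end{proof}

\section{Results}
We first describe the crystal.

\begin{theorem}\label{th:crystal}
Assume (A1) and (A2).

(a) Put $\kappa_k=\sqrt N\,|\Lambda_k|(\ln N)^{3/2}$. With probability at least $1-1/N$, for all $k$ with $|\Lambda_k|\le E_0$,
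\begin{equation}
|\lambda_k-(1-\alpha)\Lambda_k|+\sum_j|\Lambda_j-\Lambda_k|\,(u_j^\T\psi_k)^2\le\frac{C\kappa_k(1+\kappa_k)}N .
\end{equation}

(b) Suppose that $\Lambda_k=\Lambda_{k+1}\ne0$, that all other $\Lambda_j$ are at distance at least $\epsilon/P$ from this value for a fixed $\epsilon\in(0,1)$, and that $\sqrt N|\Lambda_k|\ln^2N\to0$. Then
\begin{equation}
\sqrt{N-P}\;\frac{\lambda_{k+1}-\lambda_k}{|\lambda_{k+1}+\lambda_k|}
\end{equation}
converges in law to the distribution with density $se^{-s^2/2}$ on $s>0$.
\end{theorem}

\begin{proof}
(a) Use Eq.~(\ref{exact}) with $E=\Lambda_k$, so that $D_k=0$. By Eq.~(\ref{star}), $|Y|_*\le C\sqrt{\ln N}$ for all these choices of $D$ at once, except with probability $O(N^{-2})$. Apply Lemma~\ref{lem:det}(a) with $V=\theta_kY$, $V'=0$, $K=|V|_*$ and $m=\max(1,L^2K^2)$. Equation~(\ref{apriori}) gives $LK\le C\kappa_k$, and the claim follows.

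(b) Replacing $X$ by $-X$ if necessary, assume $\Lambda_k>0$. Take $E=\Lambda_k$ and multiply Eq.~(\ref{exact}) by $2/\epsilon$, so that the window $n=1$ contains only $\mathcal K=\{k,k+1\}$. Since $|Y|_*$ is bounded in probability, $LK\to0$ in probability. Lemma~\ref{lem:det}(a) then shows that Lemma~\ref{lem:det}(b) applies with $n=1$, and that discarding the other modes costs $O(L^2K^2)$. After division by $2\theta_j/\epsilon$, we obtain for $j\in\mathcal K$
\begin{equation}
\sqrt M\Big(1-\frac{(1-\alpha)\Lambda_k}{\lambda_j}\Big)=\eig_j(Y_{\mathcal K})+O\big(\theta_j|Y|_*^2\ln^2N\big).
\end{equation}
The error tends to zero in probability. By Lemma~\ref{lem:rep}, the normalized splitting converges to half the gap of a $2\times2$ GOE matrix. This is $[(\Gamma_{11}-\Gamma_{22})^2/4+\Gamma_{12}^2]^{1/2}$, the length of a standard Gaussian vector in the plane.
\end{proof}

By part (a), the levels with $|\Lambda_k|\le N^{-1/2}(\ln N)^{-2}$ all lie within $o(1/N)$ of $(1-\alpha)\Lambda_k$. Their number is of order $\sqrt N/\ln^2N$. By part (b), Wigner's surmise is asymptotically exact for the splitting of an isolated doublet, whereas for the GOE it is only an approximation.

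We next describe the melting. Let $\mathrm{Sine}_1$ denote the bulk limit of the GOE with unit density. We use two published results.

The first is Theorem 2.2 of Landon, Sosoe and Yau~\cite{LSY}. Let $V$ be a bounded deterministic diagonal $q\times q$ matrix and $S(z)=q^{-1}\operatorname{Tr}(V-z)^{-1}$. Suppose that $1/C\le\im S(x+\i\eta)\le C$ for $|x|\le\ell$ and $\eta_*\le\eta\le10$. Suppose also that $q^{\epsilon-1}\le\eta_*\le q^{-\epsilon}$, $\ell\le q^{-\epsilon}$ and $q^\epsilon\eta_*\le t\le q^{-\epsilon}\ell^2$ for a fixed $\epsilon>0$. Then at any $|x|\le\ell/2$, the correlation functions of $V+\sqrt{t/q}\,\Gamma$, rescaled by $q\rho_t(x)$, converge vaguely to those of $\mathrm{Sine}_1$. Here $\pi\rho_t(x)=\im\zeta(x+\i0)$, where $\zeta(z)$ is the unique solution of $\zeta=S(z+t\zeta)$ in the upper half-plane.

The second is Theorem 17 of Kritchevski, Valk\'o and Vir\'ag~\cite{KVV}. As $r\to\infty$, the number of points of $\mathrm{Sine}_1$ in $[0,r]$, centered and divided by $\sqrt{\ln r}$, has a nondegenerate Gaussian limit.

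\begin{theorem}\label{th:melt}
Assume (A1) and (A2), and let $\lambda=\lambda(N)$ satisfy $|\lambda|\le N^{-1/2+\delta}$. The point process
\begin{equation}\label{process}
\{N\rho(0)(\lambda_k-\lambda):1\le k\le P\}
\end{equation}
converges in law to $\mathrm{Sine}_1$ if and only if $N\lambda^2\to\infty$. If $N\lambda^2\to0$, it is asymptotically deterministic: $y_k-a_k\to0$ in probability, uniformly over $a_k$ in any bounded interval.
\end{theorem}

\begin{proof}
The points in Eq.~(\ref{process}) are $\varrho y_k$. By Theorem~\ref{th:main}, we may replace them by $p_k=\varrho(\chi_k(\theta)-h\theta^2)$.

\emph{The case $\theta\to0$.} For fixed $n$, we have $|\chi_k^{[n]}-a_k|\le|\theta|\,\|\Gamma^{[n]}\|\to0$ in probability. Letting $n\to\infty$ in Lemma~\ref{lem:lim} proves the last claim.

\emph{The case $|\theta|\to\infty$.} Take $n=|\theta|^{100}$, so that $h\theta^2=O(n^{1/50})$. By Lemma~\ref{lem:lim} and monotonicity in $k$, we may replace $\chi_k$ by $\chi_k^{[n]}$. The size of this matrix is $q=2\varrho n+O(1)$. Divided by $q$, it has the law of $V+\sqrt{t/q}\,\Gamma$, with $V=\diag(a_j/q)$ and $t=\theta^2/q\asymp q^{-0.98}$. Equation~(\ref{latdisc}) gives
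\begin{equation}
S(z)=\varrho\int_{-n/q}^{n/q}\frac{ds}{s-z}+O\Big(\frac1{q\im z}\Big).
\end{equation}
The hypotheses of Ref.~\cite{LSY} thus hold with $\eta_*=q^{-0.99}$, $\ell=q^{-0.1}$ and $x=ht$.

For $z=x+\i\eta$ with $0<\eta\le t$, the map $\zeta\mapsto S(z+t\zeta)$ sends the disc $|\zeta-\i\pi\varrho|\le\varrho$ to within $O(t+\theta^{-2})$ of its center. It therefore has a fixed point there, and $\rho_t(x)\to\varrho$. The correlation functions of $\{\varrho(\chi_k^{[n]}-h\theta^2)\}$ hence converge to those of $\mathrm{Sine}_1$. They determine that process, so convergence in law follows.

\emph{Bounded $\theta$.} Suppose that $\{p_k\}$ converges to $\mathrm{Sine}_1$ along a subsequence on which $\theta$ is bounded. By Lemma~\ref{lem:lim}, the means $\bar p_k=\E p_k$ are nondecreasing and tend to $\pm\infty$ as $k\to\pm\infty$. By the variance bound, there is an integer $C_2\ge1$ with $\Prob(|p_k-\bar p_k|\ge C_2)\le1/8$ for all $k$ and $N$.

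Fix $r>0$ and $x\in\{0,r\}$. If $6C_2$ of the means lay within $C_2$ of $x$, then by monotonicity $6C_2$ points would lie within $2C_2$ of $x$ with probability at least $3/4$. For $\mathrm{Sine}_1$ this probability is at most $2/3$, by Markov's inequality. So for large $N$, fewer than $6C_2$ means lie within $C_2$ of $x$.

Consider the nearest index on each side whose mean is farther than $C_2$ from $x$. With probability at least $3/4$, these two points fall on the same side of $x$ as their means, and then so do all points beyond them. Hence, with probability at least $1/2$, the number of points in $[0,r]$ belongs to a deterministic set of $12C_2$ integers. The count of $\mathrm{Sine}_1$ in $[0,r]$ would then have an atom of mass at least $1/(24C_2)$ for every $r$. This contradicts Ref.~\cite{KVV}.
\end{proof}

We finally make the constants explicit in two cases. For $d=1$ and $|c|<2|\gamma|$, the measure $\nu$ is an arcsine law, so that $h=0$ and $\varrho^{-1}=\pi\sqrt{4\gamma^2-c^2}$. The crystal is a single row of isolated doublets, with asymptotic spacing
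\begin{equation}
\frac{2\pi(1-\alpha)\sqrt{4\gamma^2-c^2}}{P}.
\end{equation}
By Theorem~\ref{th:crystal}(a), when $\kappa_k\to0$ the overlap profile $\psi_k$ is within $o(1)$ of a single sinusoid running through the whole stored sequence.

For $c=\gamma$ and any $d\ge1$, the zeros of $A$ are $j/(2d+1)$ with $1\le j\le2d$. The lattice $\mathcal A_E$ consists of $d$ doubled progressions, with spacings
\begin{equation}
\frac{\pi(2d+1)|\gamma|}{\sin[\pi j/(2d+1)]},\qquad j=1,\dots,d.
\end{equation}
The Hebbian length is thus the number of sublattices of the crystal. A partial fraction expansion of $1/A$ in the variable $\cos2\pi x$ shows that $h=0$ here too.

The crystal also detects whether the sequence is closed. The proof of Theorem~\ref{th:crystal}(a) uses only Eq.~(\ref{count}) and a bound on $\|X\|$, because Lemma~\ref{lem:conc} holds for every projection. For $d=1$, it therefore still applies after the link between the last and the first pattern is deleted. The eigenvalues of $X$ become $c+2\gamma\cos[\pi j/(P+1)]$, and the doublets turn into single levels at half the spacing. This change has rank two, so it leaves the limiting density unaffected.

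\section{Concluding remarks}
Under (A1) and (A2), the coupling matrix has a point of positive analytic density at which the local statistics is not universal. The soft eigenvalues retain the Fourier structure of the stored sequence, and the distance from the origin acts as the time $\alpha^2N\lambda^2/(1-\alpha)^3$ of a Dyson Brownian motion that erases it.

Our proof of GOE statistics stops at $|\lambda|=N^{-1/2+\delta}$. We expect it to persist in the rest of the bulk, but have not proved this. We have also not treated loads $\alpha\ge1$, where $W^{-1}$ is unbounded or undefined, or the matrix with its diagonal removed, for which Eq.~(\ref{exact}) no longer holds.

\end{document}
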